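# Price Implementation with Near-Optimal Revenue for a Fixed Number of Item Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company moves from its current item prices to prescribed new ones, and no contract price in its target market may rise by more than a factor $1+\delta$ per period. Berger, Grigoriev and van Loon determined the minimum number of periods, but their schedule can earn an arbitrarily small fraction of the best revenue. For every fixed number of item types and every fixed $\varepsilon>0$, we compute a minimum-length schedule that earns at least $1-\varepsilon$ times the best revenue for that length. The same holds for every longer horizon. All constraints are met exactly, and the running time is polynomial in the input length and the number of periods. We also prove that, unless P = NP, there is no fully polynomial approximation scheme for four item types.

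**Keywords:** Pricing problems, approximation schemes, dynamic programming, computational complexity

## 1 Introduction

We study the model of Berger, Grigoriev and van Loon [3]. There are $m$ item types in unlimited supply and $n$ single-minded customers. Under a price vector $p\in\mathbb R^m_+$, the contract of customer $j$ costs
$$p(j)=d_{j0}+d_{j1}p_1+\dots+d_{jm}p_m .$$
She is a *winner* if $p(j)$ is at most her valuation $b_j$. The revenue of $p$ is the sum of $p(j)$ over the winners.

The current prices are $p^0$ and the new prices are $p^*$. The winners under $p^*$ form the *target market* $W^*$. All data are nonnegative rationals, and $\rho=1+\delta>1$. A *schedule* with horizon $T$ is a sequence $p^0,\dots,p^T\in\mathbb R^m_+$ that satisfies two constraints.

**Constraint 1.** $p^t(j)\le\rho\,p^{t-1}(j)$ for all $j\in W^*$ and $1\le t\le T$.

**Constraint 2.** $p^T=p^*$.

We assume that some horizon admits a schedule. Two problems are posed in [3].

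*Problem 1.* Find a schedule with minimum horizon $T\ge 1$.

*Problem 2.* For a given feasible horizon $T$, find a schedule with maximum total revenue over periods $0,\dots,T$.

We write $t_q$ for the minimum horizon, OPT for the optimum of Problem 2, and $N$ for the binary input length plus $T$. A schedule already has $T+1$ vectors, so we measure running times in $N$.

### 1.1 Related work

Theorems 1 and 2 of [3] solve Problem 1. The number $t_q$ is the least $t\ge1$ such that $p^*(j)\le\rho^tp^0(j)$ for all $j\in W^*$, and it is attained along the straight line from $p^0$ to $p^*$. For Problem 2, that paper gives a dynamic program for integer prices, which is pseudo-polynomial for fixed $m$, and a local search without a guarantee. Its Corollary 1 states that a price grid of width $\varepsilon$ gives a $(1+\varepsilon)$-approximation for continuous prices. Section 4 shows that this cannot hold for the relative error in revenue unless P = NP. We know of no other approximation guarantee for Problem 2.

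For a single period and fixed $m$, Hartline and Koltun [8] obtain an approximation scheme by rounding prices to a geometric grid. Rounding is unsafe in our setting: raising a price can lose a winner, and lowering it can make $p^*$ unreachable in time. Among approximation schemes for other problems on a path, that of Grandoni and Rothvoß [6] for feasible subsystems of interval matrices violates constraints by a factor $1+\varepsilon$, and that of Halman and Nannicini [7] treats convex dynamic programs with scalar states.

We borrow the shifting technique [2, 9], the maximum-determinant argument behind barycentric spanners [1], and the covariance recursions of the two-filter Kalman smoother [5]. Our bounded-depth grouping of periods is in the spirit of factorization forests [13]. The passage from approximate to exact trajectories resembles shadowing in dynamical systems.

### 1.2 Our results

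For fixed $m$, we give a polynomial-time approximation scheme for Problem 2 with continuous prices (Theorem 1). It works for every $\delta>0$ and every feasible horizon, and it relaxes no constraint. With $T=t_q$ it solves Problem 1 and also guarantees near-optimal revenue among all minimum-length schedules (Corollary 1).

For $m\ge4$, Problem 2 is NP-hard and has no fully polynomial scheme unless P = NP, even when $T=t_q$ (Theorem 2).

The algorithm describes an optimal schedule only approximately, and certifies that the errors can be repaired by adjusting earlier and later prices. The main step shows that polynomially many descriptions suffice once we give up a small fraction of the revenue.

## 2 Straight lines and chains

The first lemma is the straight line construction of [3], in closed form.

**Lemma 1.** *Let $s<t$, and let $p^s,p^t\in\mathbb R^m_+$ satisfy $p^t(j)\le\rho^{t-s}p^s(j)$ for all $j\in W^*$. Then the vectors*
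$$p^r=p^s+\frac{\rho^{r-s}-1}{\rho^{t-s}-1}(p^t-p^s),\qquad s\le r\le t,$$
*are nonnegative and satisfy Constraint 1.*

*Proof.* They are convex combinations of $p^s$ and $p^t$, and for $j\in W^*$,
$$\rho p^{r-1}(j)-p^r(j)=\delta\,\frac{\rho^{t-s}p^s(j)-p^t(j)}{\rho^{t-s}-1}\ge0.\qquad\square$$

*Example 1.* A single straight line has no revenue guarantee. Let $\delta=1$, $p^0=(1,1)$ and $p^*=(4,4)$. One customer has contract price $p_1+p_2$ and valuation 8. Another has contract price $2Mp_1$ and valuation $M>0$. Then $t_q=2$. The straight line uses $p^1=(2,2)$ and earns 14, whereas $p^1=(1/2,7/2)$ earns $14+M$.

From now until Section 4, fix $m$ and $\varepsilon\in(0,1)$. Every $O(1)$ denotes a constant computable from these two numbers.

Let $D=m+2$. We represent a price vector $p$ in period $t$ by $(1,\rho^{-t},\rho^{-t}p)\in\mathbb R^D$. For $x=(\alpha,\beta,y)$, put $\varphi_j(x)=d_{j0}\beta+\sum_kd_{jk}y_k$. Constraint 1 says that each representative minus the next one lies in the cone
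$$C=\{x:\ \alpha=0,\ \varphi_j(x)\ge0\text{ for all }j\in W^*\}.$$

The possible winner sets can be listed in polynomial time from the arrangement of the hyperplanes $p(j)=b_j$ [4]. Let $V\le\mathrm{OPT}$ be the largest revenue that any schedule earns in a single period. It is found by solving one linear program per period and winner set. We may assume $V>0$.

Each period has a list of *options*. An option is a cone with a weight.

- For $0<t<T$, each winner set $W$ and each multiple $w\in[0,V]$ of $\varepsilon V/(2T)$ give an option of weight $w$, with cone
$$\Big\{x:\ \beta=\rho^{-t}\alpha,\ y\ge0,\ \varphi_j(x)\le b_j\beta\ (j\in W),\ \sum_{j\in W}\varphi_j(x)\ge w\beta\Big\}.$$
- For $0<t<T$, there is also the *void* option, with cone $\mathbb R^D$ and weight 0.
- Periods $0$ and $T$ have one option each. Its cone is the line spanned by the representative of $p^0$ or $p^*$, and its weight is the revenue of that price vector.

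We describe each of these cones by inequalities $\psi\cdot x\ge0$ and call the vectors $\psi$ its *normals*. A *selection* consists of one option $P_t$ per period, and its weight is the sum of their weights. It is *feasible* if it has a *chain*: points $u^t\in P_t$ with first coordinate 1 and $u^{t-1}-u^t\in C$.

**Lemma 2.** *Some feasible selection has weight at least $(1-\varepsilon/2)\mathrm{OPT}$. From any feasible selection, one can compute in polynomial time a schedule whose revenue is at least its weight.*

*Proof.* Take the winner sets of an optimal schedule and round the revenues of periods $1,\dots,T-1$ down. This loses at most $\varepsilon V/2$.

Conversely, find a chain by linear programming. In each non-void period, it gives a price vector that earns at least the weight of the option. Since $C$ is closed under addition, consecutive non-void periods satisfy the hypothesis of Lemma 1, which fills the gaps. □

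Let $\mathbb B$ be the Euclidean unit ball. For $\sigma>0$ and a non-void option $P$, define
$$\tilde C=C+\sigma\mathbb B,\qquad \tilde P=\{x:\ \alpha\ge1/2,\ \psi\cdot x\ge-\sigma\text{ for all normals }\psi\text{ of }P\}.$$
For the void option, let $\tilde P=\mathbb R^D$. As $D$ is fixed, we can compute a list of rational generators $g$ of $C$ in polynomial time.

**Lemma 3.** *One can compute $\sigma=2^{-N^{O(1)}}$ such that the following hold for every selection.*

*(a) If it is feasible, it has a chain with $|u^t|\le1/\sigma$ and $u^{t-1}-u^t=\sum_g\lambda_{tg}g$, where $0\le\lambda_{tg}\le1/\sigma$.*

*(b) If there are $y^t\in\tilde P_t$ with $y^{t-1}-y^t\in\tilde C$, then it is feasible.*

*Proof.* Feasible rational linear systems have solutions of polynomial encoding length, and finite optima of linear programs have polynomial encoding length [12, Chapter 10]. This gives (a).

For (b), consider the linear system requiring $y^t\in P_t$, $y^{t-1}-y^t\in C$, and first coordinate of $y^0$ at least $1/2$. The least possible maximum violation of its inequalities is the optimum of a linear program. It is therefore zero or at least $2^{-N^{O(1)}}$. For small enough $\sigma$, the given points show that it is zero. Dividing an exact solution by its common first coordinate gives a chain. □

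## 3 Near-optimal total revenue

**Theorem 1.** *For fixed $m$ and $\varepsilon\in(0,1)$, there is a deterministic algorithm that, given an instance and a horizon $T\ge t_q$, computes a schedule with horizon $T$ and revenue at least $(1-\varepsilon)\mathrm{OPT}$ in time polynomial in $N$.*

**Corollary 1.** *For fixed $m$ and $\varepsilon\in(0,1)$, a minimum-length schedule that earns at least $1-\varepsilon$ times the revenue of every minimum-length schedule can be computed in time polynomial in the input length and $t_q$.*

The corollary is the case $T=t_q$. The rest of this section proves the theorem.

### 3.1 Short matrices

We write $x\lesssim y$ for $x\le N^{O(1)}y$, using the semidefinite order $\preceq$ for matrices. We write $x\approx y$ if $x\lesssim y\lesssim x$.

A *basic* matrix is a positive definite matrix $\sum_{i=1}^D2^{k_i}v_iv_i^\top$. Here each $v_i$ is a listed generator, a normal of an option, or a standard unit vector, and the $k_i$ are integers with $|k_i|\le N^{O(1)}$. Let $\mathcal Q$ consist of the matrices obtained from basic matrices by $O(1)$ additions and inversions. This family can be listed in polynomial time.

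A matrix $S$ is *short* if $S\approx Q$ for some $Q\in\mathcal Q$. Inverses and sums of $O(1)$ short matrices are short, with larger constants. The proof enlarges the constants a bounded number of times, uniformly over periods and intervals. The algorithm uses their final values.

**Lemma 4.** *Among positive semidefinite $D\times D$ matrices $S_1,\dots,S_r$ with positive definite sum, there are at most $D$ whose sum $S$ satisfies $S_i\preceq D^2S$ for all $i$. In particular, a sum of $N^{O(1)}$ short matrices is short.*

*Proof.* Write each $S_i$ as a sum of $D$ matrices $vv^\top$. Among all these vectors, choose $v_1,\dots,v_D$ with maximum absolute determinant. By Cramer's rule, every other $v$ is a combination of them with coefficients in $[-1,1]$. Hence $vv^\top\preceq D\sum_kv_kv_k^\top$. Take the matrices from which $v_1,\dots,v_D$ came. □

For the analysis, fix a feasible selection of weight $w\ge(1-\varepsilon/2)\mathrm{OPT}$ and a chain $u$ as in Lemma 3(a). The weight of a period is that of its selected option. Put $\Delta_t=u^{t-1}-u^t$ and
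$$A_t=\sigma^2\,\mathrm{Id}+\sum_g\lambda_{tg}^2gg^\top,\qquad M_t=\sigma^2\,\mathrm{Id}+4e_1e_1^\top+\sum_{\psi}\frac{\psi\psi^\top}{(\psi\cdot u^t+\sigma)^2},$$
where $\psi$ runs over the normals of $P_t$.

These matrices are short. Indeed, omitting the terms with $\lambda_{tg}|g|\le\sigma$ changes $A_t$ by at most a polynomial factor. All remaining coefficients lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. Round them to powers of two and apply Lemma 4 to the rank-one terms.

The definitions and the Cauchy–Schwarz inequality give
$$\Delta_t^\top A_t^{-1}\Delta_t\lesssim1,\qquad (u^t)^\top M_tu^t\lesssim1.\tag{1}$$
Write $\mathcal E(S)=S^{1/2}\mathbb B$. Comparing support functions shows that $\mathcal E(S+S')\subseteq\mathcal E(S)+\mathcal E(S')$. Together with the definitions, this gives
$$\Delta_t+\mathcal E(A_t)\subseteq\tilde C,\qquad u^t+\{\xi:\xi^\top M_t\xi\le1\}\subseteq\tilde P_t.\tag{2}$$

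We will modify the $M_t$ in two ways. To *freeze* a period $0<t<T$ is to set $M_t=0$ and select the void option. To *tighten* an unfrozen period is to add a positive definite matrix to $M_t$. Both operations preserve (2).

For the current matrices, define $F_t$ and $G_t$, $1\le t\le T$, by
$$\begin{aligned}F_1&=M_0^{-1}+A_1,&F_{t+1}&=(F_t^{-1}+M_t)^{-1}+A_{t+1},\\ G_T&=M_T^{-1},&G_t&=\big((G_{t+1}+A_{t+1})^{-1}+M_t\big)^{-1}.\end{aligned}\tag{3}$$
Informally, errors at time $t$ in $\mathcal E(F_t)$ can be absorbed by the past, and errors in $\mathcal E(G_t)$ by the future.

**Proposition 1.** *By freezing periods of total weight at most $\varepsilon w/2$ and tightening others, one can ensure that $F_t+G_t$ is short and $(u^t)^\top F_t^{-1}u^t\lesssim1$ for all $1\le t\le T$.*

### 3.2 Giving up a small part of the revenue

We prove Proposition 1 through a dual description of (3). *Step* $t$ joins periods $t-1$ and $t$. An interval $I=[a,b]$ of steps has *entry* period $a-1$, *exit* period $b$, and *inner* periods $a,\dots,b-1$. Let $w(I)$ be the total weight of its inner periods.

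A *flow* on $I$ is a sequence $z_a,\dots,z_b\in\mathbb R^D$ with $z_{t+1}=z_t$ at every frozen inner period $t$. It *jumps* at $t$ if $z_{t+1}\ne z_t$. For unfrozen $t$, let $\nu_t(c)^2=c^\top M_t^{-1}c$. Define the norms
$$\|z\|_I^2=\sum_{t=a}^bz_t^\top A_tz_t+\sum_{\substack{a\le t<b\\ t\text{ unfrozen}}}\nu_t(z_{t+1}-z_t)^2,\qquad \|z\|_{I+}^2=\|z\|_I^2+\nu_{a-1}(z_a)^2.$$
The second is used only when the entry is unfrozen. Let $\ell_I(c)$ be the norm $\|\cdot\|_I$ of the constant flow $c$, and let
$$\kappa_I(c)=\min\{\|z\|_{I+}:z_b=c\}.$$

For positive definite $F$ and $M$, the minimum of $y^\top Fy+(c-y)^\top M^{-1}(c-y)$ over $y$ is $c^\top(F^{-1}+M)^{-1}c$. Thus $\kappa_I(c)^2=c^\top K_Ic$, where $K_I$ is obtained from the first recursion in (3), started at step $a$. In particular, $F_t=K_{[1,t]}$. In the same way,
$$c^\top(F_t+G_t)c=\min\{\|z\|_{[1,T]+}^2+\nu_T(z_T)^2:\ z_t=c\}.\tag{4}$$

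Call $I$ *simple* if, for every flow $z$ on $I$ and every $t\in I$, there is a flow $z'$ with $O(1)$ jumps that agrees with $z$ at $a$, $b$ and $t$ and satisfies $\|z'\|_I\lesssim\|z\|_I$. An interval whose inner periods are all frozen is simple. So is a concatenation of $O(1)$ simple intervals, because replacing the flow in each part preserves the jumps between the parts.

**Lemma 5.** *Suppose that (1) holds and that every nonzero $M_t$ is short. Let $I=[a,b]$ have an unfrozen entry.*

*(a) We have $(u^b)^\top K_I^{-1}u^b\lesssim1$.*

*(b) If for every $c$ some flow with $O(1)$ jumps has $z_b=c$ and $\|z\|_{I+}\lesssim\kappa_I(c)$, then $K_I$ is short.*

*(c) If $[1,T]$ is simple, then every $F_t+G_t$ is short.*

*Proof.* Summation by parts gives
$$z_b\cdot u^b=z_a\cdot u^{a-1}-\sum_{t=a}^bz_t\cdot\Delta_t+\sum_{t=a}^{b-1}(z_{t+1}-z_t)\cdot u^t.$$
By (1), each term has absolute value $\lesssim\|z\|_{I+}$. Hence $|c\cdot u^b|\lesssim\kappa_I(c)$ for all $c$, which is (a).

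For (b), take such a flow for each vector of a $\kappa_I$-orthonormal basis. Together these flows jump at $O(1)$ periods. Their linear combinations show that freezing all other inner periods changes $K_I$ by at most a polynomial factor. In the recursion for the resulting matrix, each frozen stretch only adds a sum of matrices $A_t$, which is short by Lemma 4. Only $O(1)$ further additions and inversions remain.

The same argument applied to (4) proves (c). □

For the next two lemmas, fix an integer $0\le h\le D$ and a constant $\Gamma\ge1$. A *gate* is an interval $L$ with frozen inner periods and an unfrozen exit $b$ such that
$$\nu_b\le\Gamma\ell_L\quad\text{on a subspace }U\text{ of dimension at least }D-h.$$
Consider an interval $J$ with unfrozen entry, divided into simple *pieces* $J_1,\dots,J_r$, each of which except the last ends with a gate. The number $r$ may be large. Call $J$ *transparent* if
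$$\kappa_J\ge4\Gamma\ell_J\quad\text{on a subspace }H\text{ of dimension }h.$$

**Lemma 6.** *Let $J$ be transparent, and let $z$ be a flow on $J$.*

*(a) If $b$ is the last step of $J_i$, where $i<r$, then $z_b=c+v$ with $\ell_J(c)\le\|z\|_{J+}$ and $\nu_b(v)\le2\Gamma\|z\|_{J+}$.*

*(b) For every $t\in J$, some flow $z'$ with $O(1)$ jumps agrees with $z$ at $t$ and at both ends of $J$, and satisfies $\|z'\|_{J+}\lesssim\|z\|_{J+}$.*

*Proof.* Let $L$ be the gate ending at $b$, with subspace $U$. Suppose first that $z_b=c+v$ with $c\in H$ and $v\in U$. Since $z$ is constant on $L$,
$$\nu_b(v)\le\Gamma\ell_L(z_b-c)\le\Gamma\big(\|z\|_{J+}+\ell_J(c)\big).$$
Let $y^{(i)}$ equal $z$ up to step $b$ and $c$ afterwards. Its last value is $c$, so
$$4\Gamma\ell_J(c)\le\|y^{(i)}\|_{J+}\le\|z\|_{J+}+\nu_b(v)+\ell_J(c)\le2\Gamma\big(\|z\|_{J+}+\ell_J(c)\big).$$
This gives both bounds in (a), as well as $\|y^{(i)}\|_{J+}\le4\Gamma\|z\|_{J+}$. Applied to the zero flow, it shows that $H\cap U=\{0\}$. Counting dimensions gives $H+U=\mathbb R^D$, so the assumed decomposition always exists.

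For (b), put $y^{(0)}=0$ and $y^{(r)}=z$. The $r$ flows $y^{(i)}-y^{(i-1)}$ sum to $z$. The $i$th is zero before $J_i$ and constant after $J_i$. As $J_i$ is simple, we can replace it by a flow $x^{(i)}$ with $O(1)$ jumps, with the same values at $t$ and at both ends of $J$, and with $\|x^{(i)}\|_{J+}\lesssim\|z\|_{J+}$.

These three values form a vector in $\mathbb R^{3D}$, and the vector of $z/r$ is the average of those of the $x^{(i)}$. By Carathéodory's theorem, it is a convex combination of at most $3D+1$ of them. Let $z'$ be $r$ times the corresponding combination of flows. □

Part (b) falls short of simplicity because it charges for the entry. It does suffice for flows that start at zero. The next lemma handles the other starting values. Let $f=\lceil2(D+1)^2/\varepsilon\rceil$.

**Lemma 7.** *A transparent interval $J$ can be made simple by freezing inner periods of total weight at most $Dw(J)/f$.*

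*Proof.* Charge each inner period $t$ to the piece containing step $t$. For $i=1,\dots,f$, mark the first piece at which the cumulative charge reaches $iw(J)/f$. Divide $J$ into *windows* $\Omega_1,\dots,\Omega_k$, namely the marked pieces and the maximal stretches of unmarked pieces. Then $k\le2f+1$. Call the unmarked windows *light*. Each has inner weight at most $w(J)/f$.

For a light window $\Omega$, let $\tau_\Omega(x)$ be the minimum of $\|z\|_J$ over the flows that start at $x$ and are constant on $\Omega$. Its square is a positive definite quadratic form. By Lemma 4, we can choose at most $D$ light windows such that every $\tau_\Omega^2$ is at most $D^2$ times the sum of their forms. Freeze the inner periods of the chosen windows.

Let $z$ be a flow after this freezing, with first value $x$. It is constant on the chosen windows, so $\tau_\Omega(x)\lesssim\|z\|_J$ for every light window. Consequently, before the freezing, there is for each $i$ a flow $z^{(i)}$ that starts at $x$, has $\|z^{(i)}\|_J\lesssim\|z\|_J$, and has the following property:

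- If $\Omega_i$ is light, then $z^{(i)}$ is constant on $\Omega_i$.
- If $\Omega_i$ is marked, then $z^{(i)}$ has $O(1)$ jumps inside $\Omega_i$. Here we apply the simplicity of that piece to $z$.

We splice these flows together. Let $b$ be the last step of $\Omega_i$, where $i<k$. The flow $z^{(i)}-z^{(i+1)}$ starts at zero. By Lemma 6(a), its value at $b$ is $c_i+v_i$ with $\ell_J(c_i)\lesssim\|z\|_J$ and $\nu_b(v_i)\lesssim\|z\|_J$. Define
$$y=z^{(i)}+c_1+\dots+c_{i-1}\quad\text{on }\Omega_i .$$
The jump of $y$ at $b$ is the jump of $z^{(i+1)}$ at $b$ minus $v_i$. Thus $y$ starts at $x$, has $O(1)$ jumps, and satisfies $\|y\|_J\lesssim\|z\|_J$. It is constant on all light windows, so it remains a flow after the freezing.

Now regard each frozen window as a single piece. Freezing can only increase $\kappa_J$, so $J$ is still transparent. Apply Lemma 6(b) to $z-y$, which starts at zero, and add $y$ to the result. This is the flow required for simplicity. □

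*Proof of Proposition 1.* We perform rounds $h=D,D-1,\dots,0$, with $\Gamma=4^{D-h}$. At the start of round $h$, the following conditions hold.

(i) The interval $[1,T]$ is partitioned into simple intervals, called *atoms*, whose entries and exits are unfrozen.

(ii) Each atom $I=[a,b]$ with $b<T$ satisfies $\nu_b\le\Gamma\ell_I$ on a subspace of dimension at least $D-h$.

(iii) The inequalities (1) hold, and every nonzero $M_t$ is short.

For $h=D$, take the single steps as atoms. Each round has three stages.

*Creating gates.* Number the atoms other than the last from left to right. Choose the residue class modulo $f$ of least total inner weight, and freeze the inner periods of its atoms. This costs at most $w/f$. By (ii), these atoms become gates. Cutting after each gate gives pieces consisting of at most $f$ atoms, so the pieces are simple.

*Grouping.* From left to right, repeatedly take the shortest non-transparent prefix of the remaining pieces, or all remaining pieces if there is no such prefix. The resulting intervals are the new atoms. Each new atom $J$ consists of an empty or transparent interval $J^-$, followed by one piece.

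Record the present matrix $K_J$. Lemma 6(b) for $J^-$ and the simplicity of the last piece verify the hypothesis of Lemma 5(b), so $K_J$ is short. If $J$ is not the last new atom, it is not transparent. Then fewer than $h$ eigenvalues of $\kappa_J^2$ relative to $\ell_J^2$ are at least $(4\Gamma)^2$. Hence
$$c^\top K_Jc\le(4\Gamma)^2\ell_J(c)^2\quad\text{on a subspace of dimension at least }D-h+1.\tag{5}$$

*Simplifying and tightening.* Apply Lemma 7 to each nonempty $J^-$. This costs at most $Dw/f$ in total and makes every new atom simple. Then, for each new atom $J=[a,b]$ with $b<T$, add the inverse of the recorded matrix $K_J$ to $M_b$.

Such a period $b$ is not inner to any new atom, so (i) holds. Now $M_b^{-1}\preceq K_J$, so (5) gives (ii) for the next round. Condition (iii) follows from the shortness of $K_J$ and from Lemma 5(a), applied when $K_J$ was recorded.

In round $h=0$, every prefix is transparent. That round therefore ends with $[1,T]$ as a single simple atom. Lemma 5(a) and (c) give the two assertions. The total frozen weight is at most $(D+1)^2w/f\le\varepsilon w/2$. □

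### 3.3 Dynamic program

From now on, the selection and matrices of the analysis are those produced by Proposition 1. The selection has weight at least $(1-\varepsilon)\mathrm{OPT}$. There are a computable integer $\Theta=N^{O(1)}$ and matrices $Q_t\in\mathcal Q$ with
$$\Theta^{-2}Q_t\preceq F_t+G_t\preceq\Theta^2Q_t.\tag{6}$$

For $Q\in\mathcal Q$, put $R_Q=Q^{1/2}/((3T+2)\Theta)$. A *state* consists of a set $\mathcal U=R_Q\mathbb B$ and two sets $\mathcal F,\mathcal G$, each of the form $R_Q(c+S\mathbb B)$. The entries of the vector $c$ and of the $D\times D$ matrix $S$ are multiples of $1/(2D)$ of absolute value at most $N^{O(1)}$. There are polynomially many states.

We look for options $P_0,\dots,P_T$ and states $(\mathcal U_t,\mathcal F_t,\mathcal G_t)$, $1\le t\le T$, such that
$$3T\,\mathcal U_t\subseteq\mathcal F_t-\mathcal G_t\qquad(1\le t\le T),\tag{7}$$
$$\mathcal F_{t+1}\subseteq\big((\mathcal F_t+\mathcal U_t)\cap\tilde P_t\big)-\tilde C+\mathcal U_{t+1}\qquad(0\le t<T),\tag{8}$$
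$$\mathcal G_t\subseteq\big((\mathcal G_{t+1}+\mathcal U_{t+1}+\tilde C)\cap\tilde P_t\big)+\mathcal U_t\qquad(1\le t\le T).\tag{9}$$
Sums and differences of sets are taken elementwise. We put $\mathcal F_0=\mathcal G_{T+1}=\mathbb R^D$ and $\mathcal U_0=\mathcal U_{T+1}=\{0\}$.

**Lemma 8.** *Every selection that admits states satisfying (7)–(9) is feasible.*

*Proof.* Consider all choices of points $y^s\in\tilde P_s$, $0\le s\le T$, and $x^s\in y^{s-1}-\tilde C$, $1\le s\le T$. Their residuals $r^s=x^s-y^s$ form a convex set $\mathcal R\subseteq\mathbb R^{DT}$. By Lemma 3(b), it suffices to show that $0\in\mathcal R$.

Fix $t$ and $v\in3T\,\mathcal U_t$. By (7), $v=\xi-\zeta$ with $\xi\in\mathcal F_t$ and $\zeta\in\mathcal G_t$. Apply (8) repeatedly backwards from $\xi$, and (9) repeatedly forwards from $\zeta$. This gives points as above with $x^t\in\xi+\mathcal U_t$ and $y^t\in\zeta+\mathcal U_t$. For $s\ne t$, the points $x^s$ and $y^s$ lie in a common translate of $\mathcal U_s$. Hence
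$$r^t\in v+2\mathcal U_t,\qquad r^s\in2\mathcal U_s\quad(s\ne t).$$

Suppose that $0\notin\mathcal R$. Then some nonzero $(z_1,\dots,z_T)$ satisfies $\sum_sz_s\cdot r^s\le0$ on $\mathcal R$. Let $\mu_s=\max\{z_s\cdot x:x\in\mathcal U_s\}$, and choose $t$ with $\mu_t$ largest. Then $\mu_t>0$. Choose $v\in 3T\,\mathcal U_t$ with $z_t\cdot v=3T\mu_t$. The residuals above give $\sum_sz_s\cdot r^s\ge3T\mu_t-2T\mu_t>0$, a contradiction. □

**Lemma 9.** *The selection produced by Proposition 1 admits states satisfying (7)–(9).*

*Proof.* Put $\mathcal F_t^*=u^t+\mathcal E(F_t)$, $\mathcal G_t^*=u^t+\mathcal E(G_t)$ and $\mathcal U_t=R_{Q_t}\mathbb B$. For $S$ positive definite and $M$ positive semidefinite,
$$\mathcal E\big((S^{-1}+M)^{-1}\big)\subseteq\mathcal E(S)\cap\{\xi:\xi^\top M\xi\le1\}.$$
With the same boundary conventions as before, (2) and (3) therefore give
$$\mathcal F^*_{t+1}\subseteq(\mathcal F^*_t\cap\tilde P_t)-\tilde C,\qquad \mathcal G^*_t\subseteq(\mathcal G^*_{t+1}+\tilde C)\cap\tilde P_t.\tag{10}$$
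By (6), we also have $\mathcal F_t^*-\mathcal G_t^*\supseteq\mathcal E(F_t+G_t)\supseteq(3T+2)\mathcal U_t$.

By (6) and the second assertion of Proposition 1, the entries of $R_{Q_t}^{-1}u^t$, $R_{Q_t}^{-1}F_t^{1/2}$ and $R_{Q_t}^{-1}G_t^{1/2}$ have absolute value at most $N^{O(1)}$. Round them to multiples of $1/(2D)$. This gives a state with $\mathcal F_t\subseteq\mathcal F_t^*+\mathcal U_t$ and $\mathcal F_t^*\subseteq\mathcal F_t+\mathcal U_t$, and likewise for $\mathcal G_t$.

Now (10) implies (8) and (9). Finally, $(3T+2)\mathcal U_t\subseteq\mathcal F_t-\mathcal G_t+2\mathcal U_t$, and comparing support functions gives (7). □

*Proof of Theorem 1.* Build a digraph with layers $0,\dots,T+1$. The first and last layers have one node each. Every other layer consists of the states satisfying (7). Each option $P_t$ gives an arc between a node of layer $t$ and a node of layer $t+1$ whenever the applicable conditions among (8) and (9) with index $t$ hold. The length of the arc is the weight of the option.

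Each condition is a first-order sentence over the reals with polynomially many rational polynomial inequalities, $O(1)$ variables and bounded degree. The matrix square roots are expressed with $O(D^2)$ additional variables. Such sentences can be decided in polynomial time [11]. The digraph and a longest path from its first to its last layer can therefore be computed in polynomial time.

By Lemma 9, this path has length at least $(1-\varepsilon)\mathrm{OPT}$. By Lemma 8, its selection is feasible. Lemma 2 turns the selection into the required schedule. □

## 4 Hardness for four item types

**Theorem 2.** *For every fixed $m\ge4$, Problem 2 is NP-hard. Unless P = NP, it has no $(1-\varepsilon)$-approximation running in time polynomial in $N$ and $1/\varepsilon$. This holds even if $\delta=1$, $T=t_q$, all $d_{j0}=0$, and all valuations are 1 or 2.*

*Proof.* It suffices to treat $m=4$, since further item types can have zero demand. We reduce from the NP-complete problem Partition [10]: given positive integers $a_1,\dots,a_k$ with even sum $2A$, decide whether some subset has sum $A$. Put
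$$T=k+1,\quad\Lambda=4kA,\quad Z=1000k\Lambda A,\quad p^0=(Z+A)\mathbf 1,\quad p^*=2^TZ\mathbf 1.$$

*Target customers.* For $i=1,\dots,4$, let $v_i=(\Lambda\mathbf 1+e_i)/(4\Lambda+1)$. Create a customer with demand $v_i/(2^TZ)$ and valuation 1. These four customers will form the target market, so $t_q=T$.

Define *registers* $r_i^t=2^{-t}v_i\cdot p^t-Z$. The constraints say exactly that each register is nonincreasing, from $A$ in period 0 to 0 in period $T$. Every such sequence of registers is realized by the nonnegative prices
$$p^t=2^t\Big(Z\mathbf 1+(4\Lambda+1)r^t-\Lambda\Big(\sum_ir_i^t\Big)\mathbf 1\Big).$$
Target customer $i$ wins in every period $s$ and pays $2^{s-T}(1+r_i^s/Z)$.

*Test customers.* Let $1\le t\le k$, $b\in\{1,2\}$ and $|\beta|\le2A$, and let $\alpha\in\{-1,0,1\}^4$ have coordinate sum zero. The *test* $\alpha\cdot r^t\le\beta$ of value $b$ is a customer with valuation $b$ and nonnegative demand
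$$\frac{b}{2^t(Z+A+\Lambda\beta)}\Big(\frac14\mathbf 1+\frac{\Lambda}{4\Lambda+1}\alpha\Big).$$
The vector in parentheses equals $\frac14\sum_iv_i+\Lambda\sum_i\alpha_iv_i$. With $\bar r^s\in[0,A]$ denoting the average of the registers, her contract in period $s$ therefore costs
$$b\,2^{s-t}\cdot\frac{Z+\bar r^s+\Lambda\,\alpha\cdot r^s}{Z+A+\Lambda\beta}.$$
The fraction differs from 1 by at most $10\Lambda A/Z=1/(100k)$. She thus wins in all periods $s<t$ and in no period $s>t$. In particular, she is not in the target market.

Say that the test *passes* if she wins in period $t$. It passes if $\alpha\cdot r^t\le\beta$. It passes only if $\alpha\cdot r^t\le\beta+\eta$, where $\eta=A/\Lambda=1/(4k)$.

For odd $t$, write $(x,y,x',y')=(r^t_1,r^t_2,r^t_3,r^t_4)$. For even $t$, write $(x,y,x',y')=(r^t_3,r^t_4,r^t_1,r^t_2)$. Each period $t=1,\dots,k$ has three tests of value 2,
$$x'-x\le0,\qquad y'-y\le0,\qquad x+y-x'-y'\le a_t,$$
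and two tests of value 1,
$$x'-x\le-a_t,\qquad y'-y\le-a_t.$$

*Scores.* The *score* of a schedule is the total value of the tests that pass. If all five tests of a period passed, we would have $2a_t-2\eta\le a_t+\eta$, which is false. Each period therefore scores at most 7, with equality exactly when the only failing test has value 1.

Suppose that $\sum_{t\in S}a_t=A$. In period $t\le k$, leave $x$ and $y$ unchanged and set
$$x'=A-\sum_{s\le t,\ s\in S}a_s,\qquad y'=A-\sum_{s\le t,\ s\notin S}a_s.$$
In period $T$, set all registers to 0. The registers are nonincreasing, and the score is $7k$.

Conversely, suppose that the score is $7k$. Let $S$ be the set of periods in which the first test of value 1 passes. Let $X_t$ be the value of $x'$ in period $t$, and let $X_0=A$. In period $t$, monotonicity of the registers gives $x\le X_{t-1}$. Hence $X_t\le X_{t-1}-a_t+\eta$ for $t\in S$, and $X_t\le X_{t-1}+\eta$ otherwise. Since $X_k\ge0$, we get $\sum_{t\in S}a_t\le A+1/4$. The same argument for $y$ bounds the complementary sum. By integrality, both sums equal $A$.

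*Revenue.* Replace each payment by its nominal value, $2^{s-T}$ or $b\,2^{s-t}$. The total becomes $\Pi_0$ plus the score, where
$$\Pi_0=4\sum_{s=0}^T2^{s-T}+8\sum_{t=1}^k(1-2^{-t}).$$
This total is at most $24k$, so it differs from the true revenue by at most $0.24$. Thus $\mathrm{OPT}\ge\Pi_0+7k-0.24$ for a yes-instance, and $\mathrm{OPT}\le\Pi_0+7k-0.76$ for a no-instance. Since $\mathrm{OPT}\le25k$, an approximation with $\varepsilon=1/(50k)$ distinguishes the two cases. □

These instances have maximum valuation $B=2$. By scaling demands up and prices down, we can also make all demands integers and all entries of $p^0$ and $p^*$ at most 1. The running time $O(T^2(B/\varepsilon)^{2m}n)$ in Corollary 1 of [3] is fully polynomial on them. Unless P = NP, the $\varepsilon$ in that corollary can therefore describe the width of the price grid, but not the relative loss in revenue.

## 5 Conclusion

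For a fixed number of item types, a minimum-length schedule with near-optimal revenue can be found in time polynomial in the input length and the horizon, and the same holds for any longer prescribed horizon. From four item types on, the scheme cannot be made fully polynomial unless P = NP.

The exponent of our running time grows quickly with $m$ and $1/\varepsilon$, and we make no claim of practical efficiency. We leave open whether the exponent can be made independent of $\varepsilon$, and whether Problem 2 is NP-hard for two or three item types.
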